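# SPATIAL CONDITIONAL QUANTILE REGRESSION: MINIMAX RATES FASTER THAN UNDER INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

We study the conditional quantiles of a real response given a covariate in a metric space, from $n$ sites of a stationary random field on $\mathbb Z^N$. The conditional law is unknown and $b$-Hölder in the covariate on the normal score scale. The covariates form a known, non-degenerate, mixing Markov field, independent of the field of conditional ranks. Their small ball function $\phi$ has dimension greater than $b\max(1,N-1)$. When the ranks have a Gaussian copula with a known, sufficiently smooth spectral density $g$, we prove that the minimax rate, pointwise in the covariate and integrated over central quantile levels, is the solution of

$$n\,\varepsilon^2\,\phi(\varepsilon^{1/b})\left(\int\frac{d\lambda}{g(\lambda)+\varepsilon^2}\right)^{1/2}=1 .$$

For polynomial $\phi$, the rate of independent data is therefore optimal if and only if $1/g$ is integrable, and a moving average over two sites already gives a polynomial gain. The upper bound extends to mixing non-Gaussian ranks. Densely sampled Matérn fields are also treated.

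*AMS Subject Classification:* 62M30, 62G08, 62C20, 62M15.

*Key words:* conditional quantile, functional covariate, random field, minimax rate, Gaussian copula, kriging.

## 1. INTRODUCTION

For independent observations, the optimal rates of nonparametric regression were found by Stone [20], and Chaudhuri [5] attained them for conditional quantiles. For a functional covariate the role of the dimension is played by the small ball probability $\phi$, see Ferraty and Vieu [12]. With smoothness $b$ and $n$ observations, the rate solves $n\varepsilon^2\phi(\varepsilon^{1/b})=1$.

The spatial literature has mainly sought conditions under which dependence leaves this picture unchanged. Examples are Hallin, Lu and Yu [15] for local linear quantile regression, Laksaci and Maref [17] for functional covariates, and El Machkouri [10] for densities. Our starting point is the paper of Dabo-Niang, Kaid and Laksaci [8]. For a kernel estimate on a mixing functional field, they give an $L^p$ rate and a normal limit which are those of independent data.

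That estimate makes no use of the positions of the sites, although the premise of geostatistics is that neighbouring sites are informative. We ask whether the independent rate is the right benchmark. We work in the model where the conditional ranks $F^{X_i}(Y_i)$ form a random field independent of the covariates. Chen and Tokdar [6] use this model with linear quantile functions.

Let the ranks have a Gaussian copula with spectral density $g$, and put $\tau_g(\varepsilon)=(\int(g+\varepsilon^2)^{-1})^{-1/2}$. Assume that $g$ is smooth enough, that the covariates form a non-degenerate mixing Markov field, and that $\phi$ has dimension greater than $b\max(1,N-1)$. Theorem 1 shows that the minimax rate solves

$$n\varepsilon^2\phi(\varepsilon^{1/b})=\tau_g(\varepsilon).$$

The right-hand side is a kriging standard deviation rather than a variance. The informal reason is that if the rank at a site can be interpolated to within $\tau$, the indicator of $\{Y_i\le y\}$ remains in doubt at a fraction $\tau$ of the sites. The equation is implicit because the neighbouring ranks are themselves known only to within $\varepsilon$. Theorem 2 shows that mixing ranks of any law give a faster rate when the rank at a site is determined by the others and $\phi(r)=r^D$, $D>b$. Theorem 3 treats the Matérn copula on a fine grid.

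The closest earlier results concern additive errors. For a random design, and under conditions on the error covariance, Yang [22] showed that the minimax rate is the worse of the independent rate and a rate fixed by the dependence. Prewhitening improves the asymptotic variance by a constant factor (Xiao *et al.* [21]). The spatial theory of Zhan and Datta [23] assumes covariance eigenvalues bounded away from zero. Gains in rate from a spectral zero are known for a mean (Adenstedt [1]) and for a trend under a fixed design (Feng and Beran [11]). Datta and Stein [9] use local differencing to estimate a slope under infill sampling. In our problem the whole conditional law is unknown, so there is no additive error to filter. We know of no earlier determination of its minimax rate.

Our results describe what can be achieved when the laws of the covariate field and of the rank field are given. We do not study adaptation to these laws or to $b$.

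Section 2 introduces the model and the risk, and Section 3 lists the hypotheses. Section 4 states the theorems, constructs the estimate and reduces the theorems to four lemmas. The lemmas are proved in Section 5.

## 2. THE MODEL

Let $(\mathcal F,d)$ be a separable metric space of diameter at most $1$, with open balls $B(x,r)$. A strictly stationary field $(X_i,Y_i)_{i\in\mathbb Z^N}$ with values in $\mathcal F\times\mathbb R$ is observed on $I_n=\prod_{k=1}^N\{1,\dots,n_k\}$. The ratios $n_j/n_k$ stay bounded and $n=n_1\cdots n_N\to\infty$. Distances between sites are taken in the supremum norm.

Let $\mu$ be the law of $X_i$. Let $F^x$ be the conditional distribution function of $Y_i$ given $X_i=x$, assumed continuous and strictly increasing on $\mathbb R$, and define $q_\alpha(x)$ by $F^x(q_\alpha(x))=\alpha$. With $\Phi$ and $\gamma$ the standard normal distribution function and density, put

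$$T(x,y)=\Phi^{-1}(F^x(y)),\qquad Q(x,\cdot)=T(x,\cdot)^{-1},\qquad G_i=T(X_i,Y_i).$$

The *score* $G_i$ is always standard normal and independent of $X_i$, and $Y_i=Q(X_i,G_i)$. **We assume throughout that the fields $X$ and $G$ are independent.** The copula is called Gaussian when $G$ is a Gaussian field.

Fix $\alpha_0\in(0,1/2)$. For given laws of $X$ and $G$, the minimax risk is

$$\mathcal R_n=\inf_{\widehat q}\ \sup_{F}\ \sup_{x\in\mathcal F}\ E\int_{\alpha_0}^{1-\alpha_0}\big(\widehat q_\alpha(x)-q_\alpha(x)\big)^2\,d\alpha ,\tag{1}$$

where $F$ ranges over the conditional laws satisfying H1 and H2 below.

Let $d\lambda$ be the uniform probability on $[-\pi,\pi]^N$. If $r(j)=EG_0G_j=\int\cos(j\cdot\lambda)g(\lambda)\,d\lambda$, where $g$ is the spectral density, set

$$\tau_g(\varepsilon)=\left(\int\frac{d\lambda}{g(\lambda)+\varepsilon^2}\right)^{-1/2}.\tag{2}$$

By Kolmogorov's formula [16], $\tau_g(\varepsilon)^2$ is the error variance of the best linear interpolation of one site from all the others, for $G$ plus a white noise of variance $\varepsilon^2$. Jensen's inequality gives $\tau_g(\varepsilon)^2\le1+\varepsilon^2$. The function $\tau=\tau_g$ also satisfies

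$$\tau(\varepsilon)\ge\varepsilon,\qquad \tau(\varepsilon)/\varepsilon\ \text{ is nonincreasing}.\tag{3}$$

## 3. HYPOTHESES

The letters $c$ and $C$ stand for positive constants which may change from line to line. We write $u\asymp v$ when $cv\le u\le Cv$.

### 3.1. Nonparametric model conditions

Put $z_0=\Phi^{-1}(1-\alpha_0)$. Fix $M\ge z_0+1$, $0<c_0\le\gamma(M+1)/2$, $L>0$ and $0<b\le1$.

**H1.** For all $x$, we have $q_\alpha(x)\in[-M,M]$ for $\alpha_0\le\alpha\le1-\alpha_0$, and $F^x(y')-F^x(y)\ge c_0(y'-y)$ for $-M\le y\le y'\le M$.

**H2.** For all $x,x',y$, we have $|T(x,y)-T(x',y)|\le L\,d(x,x')^b$.

**H3.** There are $D>b$, $C_2\ge1$ and a positive continuous function $\phi$ on $(0,\infty)$ such that $r^{-D}\phi(r)$ is nondecreasing and

$$\phi(r/C_2)\le\mu(B(x,r))\le\phi(C_2r),\qquad x\in\mathcal F,\ 0<r\le1 .$$

We call $D$ a dimension of $\phi$. Hypothesis H3 covers the fractal case $\phi(r)=r^D$ and exponentially small balls such as $\phi(r)=r^D\exp(-r^{-t})$.

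### 3.2. Dependency conditions

#### 3.2.1. *Local dependence condition*

**H4.** There is an integer $r_0\ge1$ such that the conditional law $\mu_i$ of $X_i$ given $(X_j)_{j\ne i}$ depends only on the sites with $|j-i|<r_0$. Moreover $c\mu\le\mu_i\le C\mu$.

#### 3.2.2. *Mixing conditions*

We call a stationary field $Z$ *weakly dependent* if two conditions hold. First, for some $\Gamma\ge1$ and all finite families of square integrable functions $f_i$,

$$\operatorname{Var}\sum_i f_i(Z_i)\le\Gamma\sum_i\operatorname{Var}f_i(Z_i).\tag{4}$$

This holds when the maximal correlations between $Z_0$ and $Z_j$ are summable in $j$. Second, for some $\delta>2N$ and all finite sets of sites $E,E'$, the coefficient of absolute regularity satisfies

$$\beta\big(\sigma(Z_E),\sigma(Z_{E'})\big)\le C\min(|E|,|E'|)\operatorname{dist}(E,E')^{-\delta}.\tag{5}$$

**H5.** The field $X$ is weakly dependent.

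**H6.** The covariance of $G$ satisfies $r(j)=O(|j|^{-\delta'})$ for some $\delta'>7N$.

*Remark 1.* Hypotheses H4 and H5 hold for independent covariates. They also hold for stationary Gibbs fields with a bounded interaction of finite range under Dobrushin's condition, see Guyon [14]. Hypothesis H6 allows $g$ to vanish, even on an open set.

## 4. MAIN RESULTS

### 4.1. The minimax rate

For a function $\tau$ satisfying (3), put $\Theta(\varepsilon)=\varepsilon^2\phi(\varepsilon^{1/b})/\tau(\varepsilon)$. Then

$$\Theta(t\varepsilon)\ge t\,\Theta(\varepsilon),\qquad t\ge1.\tag{6}$$

Hence there is a unique $\varepsilon_n>0$ with

$$n\,\varepsilon_n^2\,\phi(\varepsilon_n^{1/b})=\tau_g(\varepsilon_n).\tag{7}$$

The bounds $\varepsilon^2\le\tau_g(\varepsilon)^2\le1+\varepsilon^2$ and H3 show that, uniformly in $g$,

$$\varepsilon_n\to0,\qquad\varepsilon_n\ge c\,n^{-b/(b+D)}.\tag{8}$$

**THEOREM 1.** *Assume H1–H6 and $D>b\max(1,N-1)$. If $G$ is Gaussian, then*

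$$\mathcal R_n\asymp\varepsilon_n^2\qquad(n\to\infty).$$

*If $G$ is weakly dependent, Gaussian or not, then $\mathcal R_n=O(\varepsilon_n^2)$.*

**COROLLARY 1.** *Under the hypotheses of Theorem 1, let $G$ be Gaussian and $\phi(r)=r^D$.*

i) *If $\int1/g<\infty$, then $\mathcal R_n^{1/2}\asymp n^{-b/(2b+D)}$. Otherwise $\mathcal R_n^{1/2}=o(n^{-b/(2b+D)})$.*

ii) *If $G_i=(\xi_i+\xi_{i+(1,0,\dots,0)})/\sqrt2$ with independent standard normal $\xi_i$, then $\mathcal R_n^{1/2}\asymp n^{-b/(3b/2+D)}$.*

iii) *If $g(\lambda)\asymp|\lambda|^{2k}$ with $2k>N$, then $\mathcal R_n^{1/2}\asymp n^{-b/(b+D+bN/(2k))}$.*

iv) *If $g$ vanishes on a set of positive measure, then $\mathcal R_n^{1/2}\asymp n^{-b/(b+D)}$.*

Indeed, $\tau_g(0+)>0$ exactly when $\int1/g<\infty$. In ii), $g=1+\cos\lambda_1$ and $\tau_g(\varepsilon)^2=\varepsilon\sqrt{2+\varepsilon^2}$. In iii), $\tau_g(\varepsilon)\asymp\varepsilon^{1-N/(2k)}$. In iv), $\tau_g(\varepsilon)\asymp\varepsilon$.

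For $\phi(r)=r^D\exp(-r^{-t})$, on the other hand, (7) gives $\varepsilon_n\asymp(\log n)^{-b/t}$ for every $g$. The order of this logarithmic rate is unaffected by the dependence.

**Interpolators.** An *interpolator* is a function $\Psi$ of finitely many coordinates $v_j$, $j\ne0$, such that

$$|\Psi(v)-\Psi(v')|\le\sum_{j\ne0}|w_j|\,|v_j-v_j'|$$

for some weights $w_j$. Its radius is the largest $|j|$ involved. Put $w_0=1$. Its *gain* is $W=\|w\|_1^2$. If $\Psi(v)=-\sum_{j\ne0}w_jv_j$, we may take instead $W=\Gamma\|w\|_2^2$, where $\Gamma$ is the constant in (4) for $G$. In both cases $W\ge\|w\|_2^2\ge1$.

Put $s_n=n^{1/N}/\log^3n$. In Lemmas 1 and 3 the law of $G$ may depend on $n$, and so may $\Gamma$ and $\tau$.

**LEMMA 1.** *Assume H1–H5. Let $\tau$ satisfy (3), and let $\bar\varepsilon=\bar\varepsilon_n\to0$ with $n\Theta(\bar\varepsilon)\ge1$. Suppose that for large $n$:*

a) *$G$ satisfies (4) with $\Gamma\le n^{1-\kappa}\bar\varepsilon^2$, for a fixed $\kappa>0$;*

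b) *either $G$ satisfies (5) with fixed constants, or $G$ is Gaussian and $\sum_{|j|\ge s_n}|r(j)|\le n^{-6}$;*

c) *for every $\eta\in[\bar\varepsilon,1]$ there is an interpolator $\Psi_\eta$ of radius at most $s_n$ such that*

$$\operatorname{Var}\big(G_0-\Psi_\eta(G)\big)+W\eta^2\le C_*\tau(\eta)^2 .$$

*Then $\mathcal R_n\le C\bar\varepsilon^2$ for large $n$, where $C$ depends only on $C_*$, on the bound for the side ratios of $I_n$, and on $N$ and the constants in H1–H5.*

**LEMMA 2.** *Assume H6 and let $G$ satisfy (4). For every $\eta\in(0,1]$ there is a linear interpolator of radius at most $\lceil1/\eta\rceil$ such that $\operatorname{Var}(G_0-\Psi(G))+W\eta^2\le C\tau_g(\eta)^2$.*

**LEMMA 3.** *Assume H1–H3 and H5. Let $G$ be Gaussian with $g\le\Gamma$ and $\Gamma\phi(\varepsilon_n^{1/b})\le1$. Then $\mathcal R_n\ge c\,\varepsilon_n^2$ for large $n$, with $c$ independent of $g$.*

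*Proof of Theorem 1.* By H6, $g$ is bounded, so in the Gaussian case (4) follows from Lemma 5 below. Apply Lemma 1 with $\tau=\tau_g$ and $\bar\varepsilon=\varepsilon_n$. Condition a) follows from (8) and $D>b$. Condition b) follows from (5) or from H6. Condition c) follows from Lemma 2, because (8) and $D>(N-1)b$ give $1/\varepsilon_n=o(s_n)$. The lower bound is Lemma 3. ∎

**The estimate.** The estimate behind Lemma 1 improves an estimate of $T$ in successive stages, each on a new part of the domain. Fix $a$ with

$$1/2<a<\min\big(1,D/(2b)\big).$$

A small constant $c_1\le1$ and a large constant $C_1\ge1$ will be chosen in the proof. Let $K$ be the largest integer with $2^{-K}\ge C_1\bar\varepsilon$. By a), $\bar\varepsilon\ge n^{-1/2}$, so $K=O(\log n)$.

Cut $I_n$ along the first axis into slabs $\Lambda_0,\dots,\Lambda_K$ at mutual distances at least $s_n$. The thickness is $\lfloor n_1/2\rfloor$ for $\Lambda_0$ and $\lfloor n_1/(4(K-k+1)^2)\rfloor$ for $\Lambda_k$, $k\ge1$. For $k\ge1$ choose a site $o_k$ and a set $\mathcal J_k\subset r_0\mathbb Z^N$ with

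$$m_k=|\mathcal J_k|\ge c\,n/(K-k+1)^2 .$$

We require that the cubes of radius $s_n$ around $o_k$ and around the sites of $\mathcal J_k$ lie in $\Lambda_k$, and that the cube around $o_k$ does not meet $\mathcal J_k$. All this is possible for large $n$.

Put $\ell=\sqrt{2\log n}$ and $C_0=L+2$. Extend $\Phi^{-1}$ by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[1,\infty)$. Define a pilot score $\zeta(y)$ by projecting

$$\Phi^{-1}\Big(|\Lambda_0|^{-1}\sum_{i\in\Lambda_0}1\{Y_i\le y\}\Big)$$

on $[-\ell,\ell]$ and rounding towards zero to an integer.

Start from $T_0=0$. At stage $k=1,\dots,K$, put $\eta=2^{1-k}$ and compute, within $\Lambda_k$,

$$V_j=T_{k-1}(X_j,Y_j),\qquad\rho_i=V_i-\Psi_\eta(V_{i+\cdot}),\qquad\widehat G_i=\Psi_\eta(V_{i+\cdot})+\rho_{o_k}.$$

For $i\in\mathcal J_k$, the interpolated score $\widehat G_i$ does not involve $X_i$. Given $(x,y)$, set

$$u=e^{\zeta(y)^2/2},\qquad h=(c_1\eta)^{1/b}u^{a/D},\qquad B=B(x,h),\qquad\sigma=\tau(\eta)\sqrt u .$$

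Let $H$ be the distribution function of the uniform law on $[-1,1]$. Define

$$H_i=H\Big(\frac{T_{k-1}(x,y)-\widehat G_i}{\sigma}\Big)\ \text{ if }\sigma<1,\qquad H_i=1\{\zeta(y)>0\}\ \text{ if }\sigma\ge1,$$

$$F_k(x,y)=\frac1{m_k}\sum_{i\in\mathcal J_k}\Big[H_i+\frac{1\{X_i\in B\}}{\mu_i(B)}\big(1\{Y_i\le y\}-H_i\big)\Big].\tag{9}$$

Let $T_k(x,y)$ be the projection of $\Phi^{-1}(F_k(x,y))$ on $[\zeta(y)-C_0,\zeta(y)+C_0]$. Finally, put $\widehat F=\Phi(T_K)$ and

$$\widehat q_\alpha(x)=-M+\operatorname{Leb}\{y\in[-M,M]:\widehat F(x,y)<\alpha\}.\tag{10}$$

Formula (9) has the form of the difference estimator of survey sampling [18] and of augmented inverse probability weighting [19]. The sublattice is Besag's coding device [3], and (10) is the rearrangement of [7].

### 4.2. Non-Gaussian ranks and dense sampling

For Gaussian fields, $\int1/g=\infty$ means that $G_0$ is determined by the other scores. In this form, one half of Corollary 1 i) holds without normality.

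**THEOREM 2.** *Assume H1–H5 with $\phi(r)=r^D$. If $G$ is weakly dependent and $G_0$ is a measurable function of $(G_j)_{j\ne0}$, then $\mathcal R_n^{1/2}=o(n^{-b/(2b+D)})$.*

*Proof.* Fix $t>0$. Lipschitz functions of finitely many coordinates are dense in $L^2$, so some interpolator has $\operatorname{Var}(G_0-\Psi(G))\le t^2$. Apply Lemma 1 with $\tau(\eta)=t+\eta\sqrt W$, $C_*=1$ and $n\Theta(\bar\varepsilon)=1$. Then $\bar\varepsilon\sim(t/n)^{b/(2b+D)}$, and the constant in the lemma does not depend on $t$. Let $t\to0$. ∎

The gain also occurs in the standard model of geostatistics. Let $Z$ be a centred Gaussian field on $\mathbb R^N$ with unit variance and a Matérn covariance of smoothness $\nu>0$. Its covariance decays exponentially and its spectral density is of order $(1+|\omega|)^{-2\nu-N}$.

**THEOREM 3.** *Assume H1–H5. Let $G_i=Z(\Delta i)$, where $n^{-t_0}\le\Delta=\Delta_n\le1$ for some $t_0<1/N$. Then $\tau_g(\varepsilon)\asymp\Delta^\nu+\varepsilon$ and, for every $\kappa>0$ and large $n$,*

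$$c\Big(\varepsilon_n^2+\frac1{n\Delta^N}\Big)\le\mathcal R_n\le C\Big(\varepsilon_n^2+\frac{n^\kappa}{n\Delta^N}\Big).$$

*If $\phi(r)=r^D$, then $\varepsilon_n\asymp(\Delta^\nu/n)^{b/(2b+D)}+n^{-b/(b+D)}$.*

Take $\phi(r)=r^D$ and $\Delta=n^{-t}$ with $t>0$ small. Then $n$ strongly correlated ranks give a polynomially smaller risk than $n$ independent ones. Here H4 matters: the covariates must retain some variation from one site to the next.

**LEMMA 4.** *In the setting of Theorem 3, $\sup g\asymp\Delta^{-N}$ and $\tau_g(\varepsilon)\asymp\Delta^\nu+\varepsilon$. Conditions b) and c) of Lemma 1 hold with $\tau=\tau_g$, and $\mathcal R_n\ge c/(n\Delta^N)$.*

*Proof of Theorem 3.* Let $\Gamma=\sup g$. We may assume $\kappa<1-Nt_0$. The upper bound follows from Lemmas 1, 4 and 5 with $\bar\varepsilon^2=\varepsilon_n^2+\Gamma n^{\kappa-1}$. If $\Gamma\phi(\varepsilon_n^{1/b})\le1$, the lower bound follows from Lemmas 3 and 4. Otherwise (7) gives $\varepsilon_n^2\le2\Gamma/n$, and Lemma 4 suffices. The last assertion follows from (7). ∎

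## 5. APPENDIX

We begin with two auxiliary lemmas, the first of which is classical. The symbol $\preceq$ denotes the usual order on symmetric matrices.

**LEMMA 5.** *A stationary Gaussian field with unit variance and $g\le\Gamma$ satisfies (4).*

*Proof.* Its covariance matrices satisfy $\Sigma\preceq\Gamma I$. By Schur's product theorem, the entrywise powers satisfy $\Sigma^{\circ k}\preceq\Gamma I\circ\Sigma^{\circ(k-1)}=\Gamma I$ for $k\ge1$. Let $f_{ik}$ be the coefficients of $f_i$ in the normalized Hermite basis. The variance in (4) is $\sum_{k\ge1}\sum_{i,j}f_{ik}f_{jk}\Sigma_{ij}^k\le\Gamma\sum_{k\ge1}\sum_if_{ik}^2$. ∎

In the *decoupled model*, $(X,G)$ has its true law on each slab, but the slabs are independent.

**LEMMA 6.** *Under the hypotheses of Lemma 1, the laws of $\widehat F(x,y)$ in the true and decoupled models are at total variation distance $O(\sqrt{\log n}/n)$, uniformly in $F$, $x$ and $y$.*

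*Proof.* A field satisfying (5) can be decoupled at a total variation cost of at most $CKn s_n^{-\delta}=O(1/n)$. This deals with $X$, and with $G$ in the first case of b).

In the Gaussian case, let $\Sigma$ and $\Sigma'$ be the true and decoupled covariance matrices on the union of the slabs. In operator norm, $\|\Sigma-\Sigma'\|\le n^{-6}$. The inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ holds for nonnegative matrices [4, Theorem X.1.1]. Write $G=\Sigma^{1/2}\xi$ and $G'=\Sigma'^{1/2}\xi$ with one standard normal vector $\xi$. Outside an event of probability $2/n$,

$$\max_i|G_i-G_i'|\le t:=2n^{-3}\sqrt{\log n}.$$

By construction, $\widehat F(x,y)$ is a function of $X$, of the indicators $1\{Y_i\le y\}$, and of the indicators $1\{Y_i\le Y_j\}$ with $i,j$ in different slabs. Condition on $X$. An indicator of the first kind can change only if $|G_i'-T(X_i,y)|\le t$.

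For the second kind, $1\{Q(X_i,v)\le Q(X_j,v')\}$ is nonincreasing in $v$ and nondecreasing in $v'$. It can change only if its values at $(G_i'-t,G_j'+t)$ and $(G_i'+t,G_j'-t)$ differ. Given $G_i'+G_j'$, this confines the independent $N(0,2)$ variable $G_i'-G_j'$ to an interval of length $4t$. The probability of any change is thus at most $2/n+Cn^2t$. ∎

*Proof of Lemma 1.* Put

$$e_k(x,z)=T_k(x,Q(x,z))-z,\qquad\|e_k\|_x^2=\int e_k(x,z)^2\gamma(z)\,dz .$$

In Steps 1–5 we work in the decoupled model and prove by induction that

$$E\|e_k\|_x^2\le4^{-k}\qquad\text{for all }x\in\mathcal F.\tag{11}$$

This is true for $k=0$. Fix $k\ge1$ and $x$. Write $e=e_{k-1}$, $m=m_k$, $\mathcal J=\mathcal J_k$ and $\tau=\tau(\eta)$. The induction hypothesis reads $E\|e\|_{x'}^2\le\eta^2$ for all $x'$. A prime on $E$, $P$ or $\operatorname{Var}$ denotes conditioning on $\Lambda_0,\dots,\Lambda_{k-1}$. This fixes $e$, $\zeta$, $h$ and $\sigma$.

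For real $z$, put $y=Q(x,z)$ and $\gamma=\gamma(z)$. We write $U\lesssim U'$ for $U\le Ce^{C|z|}U'$. Constants do not depend on $k$, $c_1$, $C_1$ or $\Gamma$. We use the facts that $\gamma(z+t)\lesssim\gamma\lesssim\gamma(z+t)$ for bounded $t$, and that $\Phi(z)(1-\Phi(z))\le C\gamma$.

*Step 1. The pilot score.* Let $\Omega=\{|\zeta(y)-z|\le C_0\}$ and $\Omega_1=\Omega\cap\{h\le1\}$. By H2,

$$1\{G_i\le z-L\}\le1\{Y_i\le y\}\le1\{G_i\le z+L\}.$$

Let $|z|\le\ell$. Outside $\Omega$, the empirical distribution function of $G$ on $\Lambda_0$ exceeds $\Phi(z+L+1)$ at $z+L$, or is below $\Phi(z-L-1)$ at $z-L$. By (4) and Chebyshev's inequality,

$$P(\Omega^c)\lesssim\Gamma/(n\gamma),\qquad|z|\le\ell.\tag{12}$$

On $\Omega$, both $z$ and $T_k(x,y)$ lie within $C_0$ of $\zeta(y)$. Hence, on $\Omega$,

$$u\lesssim1/\gamma\lesssim u,\qquad h^b\lesssim c_1\eta\gamma^{-ab/D},\qquad|e_k(x,z)|\le2C_0,\qquad|e_k(x,z)|\lesssim\frac{|F_k(x,y)-\Phi(z)|}{\gamma}.\tag{13}$$

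Put $\eta_1=c_1\eta/C_2^b$. On $\Omega_1$, H3 gives $\mu(B)\ge u^a\phi(\eta_1^{1/b})$.

*Step 2. The interpolation error.* For $i\in\mathcal J$ let $R_i=G_i-\widehat G_i$. We claim that

$$ER_i^2\le C\tau^2.\tag{14}$$

Since $V_j=G_j+e(X_j,G_j)$, we have $R_i=-e(X_i,G_i)+\rho_i-\rho_{o_k}$. The two residuals have the same conditional law. With $\|e\|^2=\int\|e\|_{x'}^2\,d\mu(x')$, it follows that $E'R_i^2\le2\|e\|^2+8\operatorname{Var}'\rho_i$. Moreover

$$\operatorname{Var}'\rho_i\le2\operatorname{Var}\big(G_0-\Psi_\eta(G)\big)+CW\|e\|^2 .$$

When $W=\|w\|_1^2$, this follows from Minkowski's inequality. In the linear case we must bound the variance of $\sum_jw_je(X_{i+j},G_{i+j})$. Its expected variance given $G$ is at most $C\|w\|_2^2\|e\|^2$, by (4) for $X$. The variance of its mean given $G$ is at most $\Gamma\|w\|_2^2\|e\|^2$, by (4) for $G$. Now c) and the induction hypothesis give (14).

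*Step 3. The error of (9).* We work on $\Omega_1$. Condition also on $G$ and on the covariates in $\Lambda_k\setminus\mathcal J$. By H4, the $X_i$, $i\in\mathcal J$, are then independent with laws $\mu_i$. Let $\xi_i=1\{X_i\in B\}/\mu_i(B)$, and let $p_i$ be the conditional mean of $\xi_i1\{Y_i\le y\}$. Then

$$F_k(x,y)=\frac1m\sum_ip_i+\frac1m\sum_iU_i,\qquad U_i=\xi_i1\{Y_i\le y\}-p_i-(\xi_i-1)H_i .$$

By H2, $p_i$ lies between $1\{G_i\le z-Lh^b\}$ and $1\{G_i\le z+Lh^b\}$. So (4) gives

$$E'\Big(\frac1m\sum_ip_i-\Phi(z)\Big)^2\lesssim\gamma^2h^{2b}+\frac{\Gamma\gamma}m .$$

We next bound $E'U_i^2$. If $\sigma<1$, define

$$\mathcal E_i=\{|G_i-z|\le Lh^b+\sigma+|e(x,z)|+|R_i|\}.$$

If $\sigma\ge1$, let $\mathcal E_i=\{G_i>z-L\}$ when $\zeta(y)>0$, and $\mathcal E_i=\{G_i\le z+L\}$ otherwise. The event $\mathcal E_i$ does not involve $X_i$. Note that $T_{k-1}(x,y)-\widehat G_i=z-G_i+e(x,z)+R_i$. Hence, outside $\mathcal E_i$, we have $H_i=1\{Y_i\le y\}$ whenever $X_i\in B$. The variable $U_i$ equals $\xi_i(1\{Y_i\le y\}-H_i)$ minus its mean over $X_i$. Therefore

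$$E'U_i^2\le C\,P'(\mathcal E_i)/\mu(B).$$

Now let $i\ne j$ in $\mathcal J$, and let $E_i$, $E_j$ denote integration over $X_i$, $X_j$ alone. Expand $U_iU_j$ into four products. Three of them have mean zero, because $H_i$ is free of $X_i$ and $H_j$ is free of $X_j$. There remains

$$E_iE_j[U_iU_j]=E_j[(\xi_j-1)H_i]\;E_i[(\xi_i-1)H_j].$$

This vanishes if $\sigma\ge1$. If $\sigma<1$, then $H_i$ depends on $X_j$ only through $V_j$, with Lipschitz constant at most $|w_{j-i}|/\sigma$. Subtract the value of $H_i$ at $V_j=G_j$ and use H4. With $\bar\mu=\mu+\mu(\cdot\mid B)$, we get

$$|E_j[(\xi_j-1)H_i]|\le\frac{C|w_{j-i}|}\sigma\int|e(x',G_j)|\,d\bar\mu(x').$$

By the Cauchy–Schwarz inequality,

$$\sum_{i\ne j}|E'U_iU_j|\le\frac{Cm\|w\|_2^2}{\sigma^2}\int\|e\|_{x'}^2\,d\bar\mu(x').$$

On $\Omega$ the integer $\zeta(y)$ takes at most $2C_0+1$ values, and so does the ball $B$. The expectation over $\Omega$ of the last integral is therefore at most $C\eta^2$. Also $\sigma^{-2}\lesssim\gamma/\tau^2$ by (13), and $\|w\|_2^2\eta^2\le C_*\tau^2$ by c).

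Put $v(z)=m^{-1}\sum_iP(\Omega_1\cap\mathcal E_i)$. Collecting the three bounds gives

$$E\big[1_{\Omega_1}(F_k(x,y)-\Phi(z))^2\big]\lesssim c_1^2\eta^2\gamma^{2-2ab/D}+\frac{\Gamma\gamma}m+\frac{\gamma^av(z)}{m\,\phi(\eta_1^{1/b})}.\tag{15}$$

*Step 4. The fraction of doubtful sites.* We show that for every constant $C'$,

$$\int e^{C'|z|}\gamma^{a-1}v(z)\,dz\le C\tau .\tag{16}$$

Fix $i$ and cover $\Omega_1\cap\mathcal E_i$ by three cases.

In the first case, $\sigma\ge1$. On $\Omega$, $\zeta(y)>0$ forces $z>-C_0$, and $\zeta(y)\le0$ forces $z\le C_0$. So $P'(\mathcal E_i)\lesssim\gamma\le\gamma\sigma\lesssim\tau\gamma^{1/2}$. Since $a>1/2$, this case contributes at most $C\tau$ to (16).

In the second case, $\sigma<1$ and $|G_i-z|\le2(Lh^b+\sigma+|e(x,z)|)$. Here $k\ge2$, since $\tau(1)\ge1$. Thus $|e(x,z)|\le2C_0$, and the interval has bounded length. Since $ab/D<1/2$ and $\eta\le\tau$, its conditional probability is

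$$\lesssim\gamma\,(h^b+\sigma+|e(x,z)|)\lesssim\tau\gamma^{1/2}+\gamma|e(x,z)| .$$

The first term is treated as before. By the Cauchy–Schwarz inequality, the second contributes at most $C\eta(\int e^{C|z|}\gamma^{2a-1}dz)^{1/2}\le C\tau$.

In the third case, $\sigma<1$ and $|G_i-z|\le2|R_i|$. Choose $t\in(1-a,1/2)$, so that $e^{C'|z|}\gamma^{a-1}\le C\gamma^{-t}$, and integrate first in $z$. If $|R_i|\le1$, the integral is at most $C|R_i|e^{2|G_i|}\gamma(G_i)^{-t}$. Its expectation is at most $C\tau$, by (14), the Cauchy–Schwarz inequality and $2t<1$.

The event $|R_i|>1$ has probability at most $C\tau^2$. The event $\Omega\cap\{\sigma<1\}$ can occur only for those $z$ with $\gamma^{-1/2}\lesssim1/\tau$. Over these $z$ the integral of $\gamma^{-t}$ is at most $C\tau^{-1}\int e^{C|z|}\gamma^{1/2-t}dz\le C/\tau$. This proves (16).

*Step 5. The induction.* On $\Omega\setminus\Omega_1$ we have $e_k(x,z)^2\le4C_0^2h^{2b}$. Everywhere we have $|e_k(x,z)|\le\ell+C_0+|z|$. So (12), (13) and (15) give, for $|z|\le\ell$,

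$$\gamma\,Ee_k(x,z)^2\lesssim c_1^2\eta^2\gamma^{1-2ab/D}+\frac{\gamma^{a-1}v(z)}{m\,\phi(\eta_1^{1/b})}+\frac{\Gamma\ell^2}m .$$

The range $|z|>\ell$ contributes at most $C\ell/n$ to $\|e_k\|_x^2$. Integrating, and using (16) and $2ab<D$, we obtain

$$E\|e_k\|_x^2\le Cc_1^2\eta^2+\frac{C\tau(\eta)}{m\,\phi(\eta_1^{1/b})}+\frac{C\Gamma e^{C\ell}}m .$$

Choose $c_1$ so that the first term is at most $\eta^2/12$.

By (3), $\tau(\eta)\le(\eta/\eta_1)\tau(\eta_1)$, so the second term is at most $C\eta^2/(m\Theta(\eta_1))$. We have $\eta_1/\bar\varepsilon\ge c_1C_2^{-b}C_12^{K-k+1}$, which exceeds $1$ when $C_1$ is large. By (6), $n\Theta(\eta_1)\ge\eta_1/\bar\varepsilon$. The second term is thus at most

$$\frac{C\eta^2(K-k+1)^2}{c_1C_12^{K-k+1}},$$

and we choose $C_1$ so that this is at most $\eta^2/12$ for all $k$.

The third term is at most $\Gamma n^{-1+o(1)}$. By a), it is at most $\bar\varepsilon^2/12\le\eta^2/12$ for large $n$. The sum is at most $\eta^2/4=4^{-k}$, which proves (11).

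*Step 6. Quantiles.* The function $\Phi$ is Lipschitz and $2^{-K}\le2C_1\bar\varepsilon$. By (11), Lemma 6 and a), we have in the true model

$$E\int\big(\widehat F(x,y)-F^x(y)\big)^2dF^x(y)\le C\bar\varepsilon^2 .$$

For $\alpha\in[\alpha_0,1-\alpha_0]$, let $S_\alpha$ be the set of $y\in[-M,M]$ at which exactly one of $\widehat F(x,y)$ and $F^x(y)$ is less than $\alpha$. By (10) and H1,

$$(\widehat q_\alpha(x)-q_\alpha(x))^2\le\operatorname{Leb}(S_\alpha)^2\le4\int_{S_\alpha}|y-q_\alpha(x)|\,dy\le\frac4{c_0}\int_{S_\alpha}|F^x(y)-\alpha|\,dy .$$

If $y\in S_\alpha$, then $\alpha$ lies between $\widehat F(x,y)$ and $F^x(y)$. Integration in $\alpha$ and a second use of H1 bound the loss in (1) by $2c_0^{-2}\int(\widehat F-F^x)^2dF^x$. ∎

*Proof of Lemma 2.* Let $\mathcal K$ be a product of Jackson kernels of degree at most $\lceil1/\eta\rceil$. It is a nonnegative even trigonometric polynomial with $\int\mathcal K=1$ and $\int|\lambda|^2\mathcal K\le C\eta^2$. By H6, $g$ is of class $C^2$. Taylor's formula and the evenness of $\mathcal K$ give $g*\mathcal K\le g+C\eta^2$.

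Put $f=\tau_g(\eta)^2/(g+\eta^2)$, so that $\int f=1$. Let $(w_j)$ be the Fourier coefficients of $f*\mathcal K$. They are real, and $w_0=1$. By Jensen's inequality, $(f*\mathcal K)^2\le f^2*\mathcal K$. Hence

$$\operatorname{Var}\Big(\sum_jw_jG_j\Big)+\eta^2\|w\|_2^2=\int(f*\mathcal K)^2(g+\eta^2)\le\int f^2(g*\mathcal K+\eta^2)\le C\int f^2(g+\eta^2)=C\tau_g(\eta)^2 .$$

Take $\Psi(v)=-\sum_{j\ne0}w_jv_j$ and $W=\Gamma\|w\|_2^2$. ∎

*Proof of Lemma 3.* We apply the Cramér–Rao inequality to a posterior law. This is the variant of the van Trees inequality [13] found in [2]. It allows us to discard, after seeing the data, the few directions in which the data are almost noiseless.

*Step 1. The prior.* Put $\tau=\tau_g(\varepsilon_n)$, which is at most $2$ for large $n$. By (7),

$$m_*:=\frac{n\varepsilon_n^2}{\tau^2}=\frac1{\tau\,\phi(\varepsilon_n^{1/b})}\to\infty .$$

Let $\varepsilon=c_2\varepsilon_n$ with $c_2\le1$, and let $h=(2\varepsilon/L)^{1/b}$. By H3 we may take the constant $c_2$ so small that $\phi(2C_2h)\le\phi(\varepsilon_n^{1/b})/6$.

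Take a maximal set $x_1,\dots,x_P$ of points at mutual distances at least $2h$. It is finite by H3. The balls $B(x_p,2h)$ cover $\mathcal F$, so $P\ge6/\phi(\varepsilon_n^{1/b})$. Put $\psi_p(x)=(1-d(x,x_p)^b/h^b)_+$. At any point at most one $\psi_p$ is nonzero.

Divide $[-z_0,z_0]$ into $\lceil1/\tau\rceil$ intervals $[y_l,y_l+\omega]$, so that $\omega\asymp\tau$. Fix a nonzero smooth function $\chi$ supported in $(0,1)$ with $|\chi|,|\chi'|\le1$, and put $\chi_l(y)=\chi((y-y_l)/\omega)$. Define

$$T_\theta(x,y)=y+\varepsilon\sum_{p,l}\theta_{pl}\psi_p(x)\chi_l(y),\qquad\theta\in[-1,1]^J,\qquad J=P\lceil1/\tau\rceil\ge6m_* .$$

Since $\varepsilon_n\le\tau$, we have $\varepsilon/\omega\le1/2$ when $c_2$ is small. Then $1/2\le\partial_yT_\theta\le3/2$. Moreover $T_\theta(x,\cdot)$ preserves each interval and is the identity outside $[-z_0,z_0]$. So H1 holds. Hypothesis H2 holds with constant $2\varepsilon/h^b=L$. Give $\theta$ the prior density $\prod_{p,l}\cos^2(\pi\theta_{pl}/2)$.

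*Step 2. The posterior.* Define $n\times J$ matrices, depending only on the data, by

$$A_{i,pl}=\varepsilon\psi_p(X_i)\chi_l(Y_i),\qquad\dot A_{i,pl}=\varepsilon\psi_p(X_i)\chi_l'(Y_i).$$

Each row has at most one nonzero entry. Let $\Sigma$ be the covariance matrix of $G$ on $I_n$. It is invertible, since a nonzero trigonometric polynomial vanishes only on a null set. The posterior density $e^{-\mathcal U(\theta)}$ is proportional to

$$\exp\Big(-\tfrac12(Y+A\theta)^\top\Sigma^{-1}(Y+A\theta)\Big)\prod_i\big(1+(\dot A\theta)_i\big)\prod_{p,l}\cos^2(\pi\theta_{pl}/2).$$

This density and its gradient vanish on the boundary of the cube. Under the posterior, integration by parts gives $E[\nabla\mathcal U\,(\theta-E\theta)^\top]=I$ and $E[\nabla\mathcal U\nabla\mathcal U^\top]=E\nabla^2\mathcal U$. Therefore

$$\operatorname{Cov}(\theta\mid\text{data})\succeq\mathcal I^{-1},\qquad\mathcal I=A^\top\Sigma^{-1}A+\mathcal D .$$

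Here $\mathcal D$ is diagonal, and its entries are the posterior means of

$$\frac{\pi^2}{2\cos^2(\pi\theta_{pl}/2)}+\sum_i\frac{\dot A_{i,pl}^2}{(1+(\dot A\theta)_i)^2}.$$

From now on $E$ refers to the joint law of $\theta$ and the data. We have

$$E\operatorname{tr}\mathcal D\le\pi^2J+4n\varepsilon^2/\omega^2\le CJ .$$

*Step 3. Removal of the informative directions.* The reciprocal of the $i$-th diagonal entry of $(\Sigma+\varepsilon_n^2I)^{-1}$ is the minimum of $\int|\widehat w|^2(g+\varepsilon_n^2)$ over vectors $w$ on $I_n$ with $w_i=1$, where $\widehat w$ is the Fourier series of $w$. Since $\int|\widehat w|\ge1$, the Cauchy–Schwarz inequality shows that this minimum is at least $\tau^2$. Hence $\operatorname{tr}(\Sigma+\varepsilon_n^2I)^{-1}\le n/\tau^2$.

Let $\Pi_0$ be the spectral projector of $\Sigma$ for the eigenvalues at most $\varepsilon_n^2$, and put $\Sigma^+=\Sigma^{-1}(I-\Pi_0)$. It follows that

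$$\operatorname{rank}\Pi_0\le2m_*,\qquad\operatorname{tr}\Sigma^+\le2n/\tau^2 .$$

Given $\theta$, all rows of $A$ have the same mean $\bar a^\top$. Put $A^\circ=A-\mathbf 1\bar a^\top$. Let $\Pi$ be the orthogonal projector of $\mathbb R^J$ onto $\{v:\Pi_0Av=0,\ \bar a^\top v=0\}$. For every value of $\theta$ and of the data,

$$\operatorname{tr}\Pi\ge J-2m_*-1\ge J/2,\qquad\operatorname{tr}(\Pi\mathcal I\Pi)\le\operatorname{tr}\mathcal D+\operatorname{tr}(A^{\circ\top}\Sigma^+A^\circ).$$

Given $\theta$, column $(p,l)$ of $A$ has entries $f_{pl}(X_i,G_i)$, where $f_{pl}(x,\cdot)=0$ for $x\notin B(x_p,h)$. Its average $\bar f_{pl}=\int f_{pl}(x,\cdot)\,d\mu(x)$ satisfies

$$E\bar f_{pl}^2\le\mu(B(x_p,h))\,Ef_{pl}^2\le\Gamma^{-1}Ef_{pl}^2 ,$$

with $\theta$ still fixed. Condition on $G$, use (4) for $X$, and then apply Lemma 5 to $\bar f_{pl}$. This shows that the covariance matrix of the column is at most $C\,Ef_{pl}^2\,I$. Since $\sum_{p,l}f_{pl}^2\le\varepsilon^2$,

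$$E\operatorname{tr}(A^{\circ\top}\Sigma^+A^\circ)\le C\varepsilon^2\operatorname{tr}\Sigma^+\le Cm_*\le CJ .$$

The Cauchy–Schwarz inequality for traces gives $(\operatorname{tr}\Pi)^2\le\operatorname{tr}\mathcal I^{-1}\operatorname{tr}(\Pi\mathcal I\Pi)$. This holds pointwise, so the dependence of $\Pi$ on $\theta$ is harmless. By Jensen's inequality,

$$E\operatorname{tr}\operatorname{Cov}(\theta\mid\text{data})\ge\frac{(J/2)^2}{E\operatorname{tr}(\Pi\mathcal I\Pi)}\ge cJ.\tag{17}$$

*Step 4. Return to quantiles.* Let $q^\theta$ be the quantile function associated with $T_\theta$. Substitute $\alpha=\Phi(T_\theta(x_p,y))$ and use $1/2\le\partial_yT_\theta,\partial_yT_{\theta'}\le3/2$. This gives

$$\int_{\alpha_0}^{1-\alpha_0}\big(q_\alpha^\theta(x_p)-q_\alpha^{\theta'}(x_p)\big)^2d\alpha\ge c\int_{-z_0}^{z_0}(T_\theta-T_{\theta'})^2(x_p,y)\,dy\ge c\,\varepsilon^2\omega\sum_l(\theta_{pl}-\theta_{pl}')^2 .$$

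Let $\theta,\theta'$ be independent draws from the posterior. By the triangle inequality, the Bayes risk of any estimate at $x_p$ is at least a quarter of the expectation of the left-hand side. Averaging over $p$ and using (17), we get $\mathcal R_n\ge c\,\varepsilon^2\omega J/P$. Since $\omega J/P=2z_0$, the lemma follows. ∎

*Proof of Lemma 4.* The aliasing formula gives, uniformly in $\Delta\le1$ and $\lambda\in[-\pi,\pi]^N$,

$$g(\lambda)\asymp\Delta^{-N}\sum_{k\in\mathbb Z^N}\big(1+|\lambda+2\pi k|/\Delta\big)^{-2\nu-N}\asymp\Delta^{2\nu}(\Delta+|\lambda|)^{-2\nu-N}.$$

So $\sup g\asymp\Delta^{-N}$. Also $g\ge c\Delta^{2\nu}$ everywhere and $g\le C\Delta^{2\nu}$ for $|\lambda|\ge1$, which gives $\tau_g(\varepsilon)\asymp\Delta^\nu+\varepsilon$.

Condition b) holds because $|r(j)|\le Ce^{-c\Delta|j|}$ and $\Delta s_n$ exceeds a positive power of $n$. For c), let $(w_j)$ be the Fourier coefficients of $(\sum_k(1-\cos\lambda_k))^{\lceil\nu\rceil}$, normalized so that $w_0=1$. The corresponding linear interpolator has fixed radius and fixed gain $\|w\|_1^2$. Its error variance is at most

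$$C\Delta^{2\nu}\int|\lambda|^{4\lceil\nu\rceil-2\nu-N}d\lambda\le C\Delta^{2\nu}.$$

For the last assertion, consider $T(x,y)=y-t$ with $|t|\le1$. These functions satisfy H1 and H2, and $Y=G+t\mathbf 1$. Let $f_j=f(j/n^{1/N})$, where $f$ is a fixed smooth function with compact support such that $f_j=1$ on $I_n$. For any vector $v$ on $I_n$, Parseval's identity and the Cauchy–Schwarz inequality give $(\mathbf 1^\top v)^2\le v^\top\Sigma v\int|\widehat f|^2/g$, where $\widehat f$ is the Fourier series of $(f_j)$. Hence

$$\mathbf 1^\top\Sigma^{-1}\mathbf 1\le\int\frac{|\widehat f|^2}g\le C\Delta^N\int|\widehat f|^2\big(1+|\lambda|/\Delta\big)^{2\nu+N}.$$

Parseval's identity for the finite differences of $(f_j)$ gives $\int|\widehat f|^2|\lambda|^{2k}\le C_kn^{1-2k/N}$ for every integer $k\ge0$. Since $\Delta\ge n^{-1/N}$, we obtain $\mathbf 1^\top\Sigma^{-1}\mathbf 1\le Cn\Delta^N$.

The laws of the data for $t=0$ and $t=(n\Delta^N)^{-1/2}$ therefore have bounded Kullback–Leibler divergence, while all their conditional quantiles differ by $(n\Delta^N)^{-1/2}$. Le Cam's two point bound gives $\mathcal R_n\ge c/(n\Delta^N)$. ∎
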